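# Error Propagation versus Sensitivity in Block-to-Block Distribution Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** A block-to-block distribution matcher maps $m$ uniform bits to $n$ symbols that resemble an iid target $P$ on a finite alphabet. It has *gap* $\epsilon$ if its rate loss, its informational divergence per symbol, and its probability of error are at most $\epsilon$. It has *sensitivity* $\Lambda$ if changing one input of the encoder or of the decoder never changes more than $\Lambda$ outputs. Its *error propagation* is the expected number of decoded bits that change when one symbol of a string with distribution $P^n$ is redrawn. For every fixed non-uniform $P$ and small $\epsilon$, the least error propagation over all block lengths is shown to be $\Theta(\log(1/\epsilon)/\log\Lambda)$ whenever $(\log 1/\epsilon)^{200}\le\Lambda\le\epsilon^{-1/\log\log(1/\epsilon)}$. The converse holds for arbitrary nonlinear maps and shows that bounded error propagation requires sensitivity polynomial in $1/\epsilon$. Its proof also shows that, for fixed $0<p<1/2$, the Boolean cube has no full-rate embedding of bounded distortion into the Hamming ball of radius $pn$. The matching construction has a randomized encoder and allows a small probability of error.

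## I. Introduction

Böcherer and Amjad [1] introduced $\epsilon$-error block-to-block (b2b) matchers to overcome three defects of variable length matchers: loss of synchronization, variable rate, and error propagation. A fixed block length deals with the first two. The third is only confined to a block, and blocks must grow if the rate is to approach the entropy. The divergence of b2b matchers is now well understood [2], [3], but error propagation remains a design concern. In one experiment of [4], a single error causes on average 507 bit errors with a constant composition matcher and 13.4 with a hierarchical one.

The difficulty is visible in the example $1\mapsto a$, $00\mapsto b$, $01\mapsto c$ of [1]. Turning an $a$ into a $b$ increases the information content of the output by one bit. If the number of data bits is fixed and there is almost no redundancy, room for this bit must be found elsewhere in the block. One may hope that a cleverly chosen nonlinear map can do so at bounded cost in both directions.

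We show that this is impossible for every non-uniform target, and we determine the cost. At gap $\epsilon$ and sensitivity $\Lambda$, the optimal error propagation has order $\log(1/\epsilon)/\log\Lambda$, for $\Lambda$ between $(\log1/\epsilon)^{200}$ and $\epsilon^{-1/\log\log(1/\epsilon)}$.

The closest earlier results are the following.

- *One smooth direction.* Montanari and Mossel [5] compress a dense set of iid sources to their entropy by Lipschitz maps. Wen and Gohari [6] give converse bounds for stable compressors. Neither work constrains the inverse map.
- *Two smooth directions.* Benjamini, Cohen and Shinkar [7] give a bi-Lipschitz bijection from the cube to a Hamming ball of relative radius $1/2$. Theorem 3 below rules this out for every smaller fixed relative radius.
- *Restricted models.* The lower bound of [8] counts probes under assumptions on the decoding and update algorithms. Kuszmaul [9] proves a nearly logarithmic lower bound for history-independent allocation of indivisible items to slots. Our converse assumes no such structure.
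- *Stationary codes.* Entropy is not the only invariant of isomorphisms with finite expected coding length [10]–[12]. Those results suggest comparing the probabilities of neighboring strings. They rely on coding windows and on exact preservation of measure, and neither is available here.

Sec. II states the problem and the results. Sec. III proves the converse. Sec. IV constructs the matcher, and Sec. V analyzes it.

## II. Problem Statement

### A. Matching

Let $P$ have full support on a finite alphabet $\mathcal A$ with $|\mathcal A|\ge2$. Logarithms are binary, $d$ is Hamming distance, and $|\cdot|$ applied to a word is its weight. The positive constants $c,C$ and those in asymptotic notation depend only on $P$.

Let $B$ be uniform on $\{0,1\}^m$. The encoder outputs $\tilde Y=f(B,\omega)\in\mathcal A^n$, where $\omega$ is private randomness independent of $B$. The decoder is a map $\varphi\colon\mathcal A^n\to\{0,1\}^m$. The matcher has *gap* $\epsilon$ if the three requirements of [1] hold to within $\epsilon$:
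$$
\frac mn\ge\mathbb H(P)-\epsilon,\qquad
\frac{\mathbb D(P_{\tilde Y}\Vert P^n)}n\le\epsilon,\qquad
\Pr[\varphi(\tilde Y)\ne B]\le\epsilon .
$$
It has *sensitivity* $\Lambda$ if $\varphi$ and every $f(\cdot,\omega)$ are $\Lambda$-Lipschitz for $d$. We always take $\Lambda\ge2$.

Let $Y\sim P^n$, and obtain $Y^{(i)}$ by redrawing $Y_i$ from $P$. The *error propagation* is
$$
\operatorname{ep}(\varphi)=\frac1n\sum_{i=1}^n\mathbb E\,d\big(\varphi(Y),\varphi(Y^{(i)})\big).
$$
Remark 1 relates it to the bit error rate of transmitted codewords.

### B. Minimum Error Propagation

In all three theorems, $\epsilon$ is smaller than a constant that depends only on $P$.

**Theorem 1.** *If $P$ is not uniform, every matcher with gap $\epsilon$ and sensitivity $\Lambda$, of any block length, satisfies*
$$
\operatorname{ep}(\varphi)\ge\frac{c\log(1/\epsilon)}{\log\big(\Lambda\log(1/\epsilon)\big)}-1. \tag{1}
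$$

**Theorem 2.** *For every $P$ and every $\Lambda\ge(\log1/\epsilon)^{200}$, there is a matcher with gap $\epsilon$, sensitivity $\Lambda$, block length $O(\epsilon^{-5})$, and*
$$
\operatorname{ep}(\varphi)\le C\left(\frac{\log(1/\epsilon)}{\log\Lambda}+\log\log\frac1\epsilon\right).
$$

For non-uniform $P$, the bounds agree up to a constant factor throughout the range given in the abstract. Also, by (1), $\operatorname{ep}(\varphi)\le A$ forces $\Lambda\ge\epsilon^{-c/(A+1)}/\log(1/\epsilon)$.

The third theorem makes no assumption about decoding outside the codebook.

**Theorem 3.** *Let $P$ be non-uniform. Suppose $f\colon\{0,1\}^m\to\mathcal A^n$ satisfies $\mathbb D(P_{f(B)}\Vert P^n)\le\epsilon n$ and*
$$
d(b,b')/\Lambda\le d(f(b),f(b'))\le\Lambda\,d(b,b')\quad\text{for all }b,b'.
$$
*Then $\Lambda\ge c\log(1/\epsilon)/\log\log(1/\epsilon)$.*

*Example:* Let $P$ be Bernoulli$(p)$ with $0<p<1/2$. Every word of weight at most $pn$ has probability at least $2^{-n\mathbb H(P)}$. Theorem 3 therefore applies to every injection into this Hamming ball with $m\ge n(\mathbb H(P)-\epsilon)$. For the largest possible $m$ we may take $\epsilon=O(\log n/n)$, so $\Lambda=\Omega(\log n/\log\log n)$. At relative radius $1/2$, the bijection of [7] has $\Lambda=5$.

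## III. Converse

We smooth the decoder at two noise levels. If the results are nearly the same, then replacing a letter $\alpha$ by a letter $\beta$ acts on the data as a reversible move. Such a move injects almost all data words whose encoding has $\alpha$ in a given position into essentially the set of those that have $\beta$ there. This is impossible if $P(\alpha)>P(\beta)$. Hence every sufficiently wide range of noise levels contributes to the error propagation.

### A. Smoothing and Rounding

For $F\colon\mathcal A^n\to\mathbb R^m$, let $T_tF(y)=\mathbb EF(X)$, where $X$ arises from $y$ by redrawing each symbol from $P$ independently with probability $t$. Put $\Delta_iF=F(Y^{(i)})-F(Y)$ and
$$
\mathcal E(F,F')=\tfrac12\sum_i\mathbb E\langle\Delta_iF,\Delta_iF'\rangle,\qquad\mathcal E(F)=\mathcal E(F,F).
$$
Thus $\operatorname{ep}(\varphi)=2\mathcal E(\varphi)/n$. The orthogonal (Efron–Stein) decomposition $F=\sum_qF_q$ by degree satisfies [13, Ch. 8]
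$$
T_tF=\sum_q(1-t)^qF_q,\qquad
\mathcal E(F,F')=\sum_qq\,\mathbb E\langle F_q,F'_q\rangle. \tag{2}
$$
Let $y^{i\to a}$ be $y$ with its $i$th symbol set to $a$, and put $\partial_i^{aa'}F(y)=F(y^{i\to a'})-F(y^{i\to a})$. All norms are Euclidean.

**Lemma 1.** *For $0<s\le1/2$ and every $y$,*
$$
\sum_{i,a,a'}\|\partial_i^{aa'}T_sF(y)\|^2\le\frac Cs\max_x\|F(x)\|^2 .
$$

*Proof:* Let $X$ be as in the definition of $T_s$, and let $\bar F_i(a)=\mathbb E[F(X)\mid X_i=a]$. Then $\partial_i^{aa'}T_sF(y)=(1-s)(\bar F_i(a')-\bar F_i(a))$. Bessel's inequality gives $\sum_i\operatorname{Var}\bar F_i(X_i)\le\mathbb E\|F(X)\|^2$. Moreover, $\operatorname{Var}\bar F_i(X_i)\ge cs\|\bar F_i(a)-\bar F_i(y_i)\|^2$ for every $a$. ∎

We use the Hellinger metric $h(\mu,\nu)=\|\sqrt\mu-\sqrt\nu\|$. It obeys data processing, and it bounds both the total variation distance and $|\sqrt{\mu(E)}-\sqrt{\nu(E)}|$ for every event $E$. Its square is jointly convex, subadditive over products, and at most $\mathbb D(\mu\Vert\nu)$.

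Let $\theta$ equal $0$ on $[0,\frac14]$, equal $\pi/2$ on $[\frac34,1]$, and be linear in between. For $x\in[0,1]^m$, let $\rho(x)$ be the law of independent bits with means $\sin^2\theta(x_j)$. A coordinate outside $(\frac14,\frac34)$ is rounded deterministically. For single bits, $h^2=2-2\cos(\theta(x_j)-\theta(x_j'))$, so
$$
h^2(\rho(x),\rho(x'))\le\pi^2\|x-x'\|^2. \tag{3}
$$
If $Z\sim\rho(x)$ and $b$ is binary, then $d(Z,b)\le16\|x-b\|^2$ surely.

If $\|x\|^2,\|x'\|^2\le\Lambda$, at most $32\Lambda$ coordinates exceed $1/4$ in either vector. Rounding both with common uniform thresholds therefore gives
$$
\mathbb E\,d(Z,Z')\le C\sqrt\Lambda\,\|x-x'\|. \tag{4}
$$

### B. One Range of Noise Levels

**Proposition 1.** *For non-uniform $P$, there are constants $0<\eta\le1/4$ and $C_1$ with the following property. Let $0<t\le1/4$, $K\ge C_1\Lambda^3\log(1/t)$, $s=K^2t\le1/2$, and $m\le4n\log|\mathcal A|$. Let $f\colon\{0,1\}^m\to\mathcal A^n$ be $\Lambda$-Lipschitz, and let $g\colon\mathcal A^n\to[0,1]^m$ satisfy*
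$$
\|g(y)-g(y')\|^2\le\Lambda\,d(y,y'). \tag{5}
$$
*Suppose that uniform $B$ and $Y\sim P^n$ can be coupled so that*
$$
\mathbb E\,d(f(B),Y)\le tn,\qquad\mathbb E\|g(Y)-B\|^2\le2\Lambda tn. \tag{6}
$$
*Then $\mathcal E(T_tg-T_sg)\ge\eta n$.*

*Proof:* Fix letters with $P(\alpha)>P(\beta)$. Put
$$
u=T_tg,\quad U=T_sg,\quad\delta=Kt,\quad\gamma=\frac{\mathcal E(u-U)}n,\quad\zeta=\gamma+\frac{\Lambda^3\log(1/t)}K .
$$
We show that $\zeta\ge c$ when $C_1$ is large, with $c$ independent of $C_1$. This proves the proposition.

By Jensen's inequality, $u$ and $U$ satisfy (5), and $\|u(y)-g(y)\|^2\le\Lambda tn$. Hence
$$
\mathbb E\|u(Y)-B\|^2\le C\Lambda tn. \tag{7}
$$
Write $J_i^{aa'}=\partial_i^{aa'}U$. This vector does not depend on coordinate $i$, and its squared norm is at most $\Lambda$. For all $y,\tilde y$,
$$
\sum_{i,a,a'}\|J_i^{aa'}(y)-J_i^{aa'}(\tilde y)\|^2\le\frac{C\Lambda}s\,d(y,\tilde y). \tag{8}
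$$
To see this, let $I$ be the set where $y$ and $\tilde y$ differ. Each term with $i\in I$ is at most $4\Lambda$. As a function of the coordinates $x$ outside $I$, the difference $U(x,y_I)-U(x,\tilde y_I)$ equals $T_sF(x)$ for some $F$ with $\|F\|^2\le\Lambda|I|$. Lemma 1 bounds the remaining terms.

**Step 1: Most increments are nearly integral.** Define $v_j=\min(u_j,1-u_j)$ and $w_j=\psi(u_j)$, where
$$
\psi(x)=x\ \text{ on }[0,\tfrac14],\qquad\psi(x)=\tfrac12-x\ \text{ on }[\tfrac14,\tfrac34],\qquad\psi(x)=x-1\ \text{ on }[\tfrac34,1].
$$
Then $|w_j|\le v_j$, and (7) gives $\mathbb E\|v\|^2\le C\Lambda tn$. For words $y,y'$ at distance at most one, let $\Delta$ denote the increment from $y$ to $y'$, and put
$$
e(y,y')=\|\Delta u-\Delta U\|^2+\|\Delta w\|^2+\sum_j(\Delta u_j)^2\big(v_j(y)+v_j(y')\big).
$$
We claim that
$$
\sum_i\mathbb E\,e(Y,Y^{(i)})\le C\zeta n. \tag{9}
$$

The first term of $e$ contributes $2\gamma n$. Call the contribution of the third term $S$. Let $\Gamma_j=\sum_i\mathbb E[(\Delta_iU_j)^2\mid Y]$. Lemma 1, applied to $g_j$, gives $\Gamma_j\le C/s$. Also $\sum_j\Gamma_j\le\Lambda n$. By exchangeability of $Y$ and $Y^{(i)}$ and by Cauchy–Schwarz,
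$$
S\le4\gamma n+4\,\mathbb E\sum_j\Gamma_jv_j\le4\gamma n+C\sqrt{\Lambda n/s}\,\sqrt{\Lambda tn}\le C\zeta n .
$$

For the second term, use
$$
(\Delta w_j)^2\le\Delta u_j\,\Delta w_j+8(\Delta u_j)^2\big(v_j(y)+v_j(y')\big).
$$
This follows from three cases.

- If both values of $u_j$ lie in the same outer interval, then $\Delta w_j=\Delta u_j$.
- If one lies in the middle interval, then $v_j(y)+v_j(y')\ge1/4$ and $|\Delta w_j|\le|\Delta u_j|$.
- If they lie in opposite outer intervals, then $(\Delta w_j)^2-\Delta u_j\Delta w_j=v_j(y)+v_j(y')$ and $|\Delta u_j|\ge1/2$.

Summing, we obtain
$$
2\mathcal E(w)\le2\mathcal E(u,w)+8S\le\gamma n+\mathcal E(w)+2\mathcal E(U,w)+8S .
$$
By (2), the bound $q(1-s)^{2q}\le1/s$, and $\mathcal E(g)\le\Lambda n/2$,
$$
\mathcal E(U,w)\le\sqrt{\mathcal E(g)/s}\,\sqrt{\mathbb E\|w\|^2}\le C\Lambda n/K .
$$
This proves (9).

Now suppose $e(y,y')\le2^{-10}$, so that $|\Delta u_j-\Delta U_j|\le1/32$ for all $j$. There are two possibilities.

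- If $|\Delta u_j|>1/8$, then $v_j(y)+v_j(y')\le1/16$. The two values of $u_j$ are rounded deterministically to different bits, and $|\Delta U_j|\ge3/4$.
- If $|\Delta u_j|\le1/8$, then $|\Delta U_j|\le1/4$ and $(\Delta u_j)^2\le(\Delta w_j)^2+4(\Delta u_j)^2(v_j(y)+v_j(y'))$.

So no $|\Delta U_j|$ lies in $(\frac14,\frac34)$. Write $\operatorname{abs}$ for the coordinatewise absolute value and $*$ for convolution modulo two. By (3),
$$
h^2\big(\rho(u(y))*\rho(\operatorname{abs}\Delta U),\ \rho(u(y'))\big)\le C\,e(y,y'). \tag{10}
$$
Since $h^2\le2$, inequality (10) also holds when $e(y,y')>2^{-10}$.

**Step 2: Imitating symbol noise on the data bits.** Independently of $(B,Y)$, mark each position with probability $\delta$ and draw letters $A_i\sim P$. Obtain $Y'$ from $Y$ by writing $A_i$ in the marked positions. For every $y$, draw
$$
D_i(y)\sim\rho\big(\operatorname{abs}J_i^{y_iA_i}(y)\big).
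$$
Use thresholds that are independent for different $i$ but common to all $y$. Let $N(y)$ be the sum modulo two of the $D_i(y)$ over marked $i$. Each summand has weight at most $16\Lambda$.

With fresh randomness, draw $Z\sim\rho(u(Y))$. Put
$$
W=Z\oplus N(Y),\qquad W^\circ=B\oplus N(f(B)),\qquad\kappa=W\oplus W^\circ .
$$
By (4) and (6)–(8),
$$
\mathbb E|\kappa|\le C\Lambda tn+\delta\Big(32\Lambda tn+C\sqrt\Lambda\,\sqrt{n\cdot\Lambda tn/s}\Big)\le C\Lambda tn .
$$
Comparing the law of $\kappa$ with the distribution $t^{|\kappa|}/(1+t)^m$ gives
$$
\mathbb H(\kappa)\le\mathbb E|\kappa|\log(1/t)+m\log(1+t)\le C\zeta\delta n. \tag{11}
$$

Let $\mathcal W_{y,y'}$ be the law of $W$ given $(Y,Y')=(y,y')$. Compare it with $\mathcal W_{\tilde y,y'}$, where $\tilde y=y^{i\to y'_i}$. The two laws agree unless $i$ is marked. Inequality (10) handles the summands $Z$ and $D_i$ together. Every other summand is present only with probability $\delta$, so by (3) and (8) these contribute at most $C\delta\Lambda/s=C\Lambda/K$ on average to $h^2$. Using (9),
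$$
\sum_i\mathbb E\,h^2\big(\mathcal W_{Y,Y'},\mathcal W_{Y^{i\to Y'_i},Y'}\big)\le C\zeta\delta n .
$$

Given $Y'$, the coordinates of $Y$ are independent, and $\Pr[Y_i\ne Y_i'\mid Y']\le\delta$. Let $Y_i^*$ be a fresh sample from the law of $Y_i$ given $Y'$. The triangle inequality through $Y^{i\to Y_i'}$ yields
$$
\sum_i\mathbb E\,h^2\big(\mathcal W_{Y,Y'},\mathcal W_{Y^{i\to Y^*_i},Y'}\big)\le C\zeta\delta n. \tag{12}
$$

**Step 3: The changed positions cannot be located.** Let $\mathcal B$ be any set of positions determined by $(Y',W,\kappa)$. We claim that
$$
\sum_i\Pr[i\in\mathcal B,\ Y_i\ne Y'_i]\le3\delta\,\mathbb E|\mathcal B|+C\zeta\delta n. \tag{13}
$$
Put $V=(Y',Y_1,\dots,Y_{i-1},W)$. Define three laws $\mu_1,\mu_2,\mu_3$ by appending a letter to $(V,\kappa)$:

1. the true letter $Y_i$;
2. a fresh sample from the law of $Y_i$ given $V$;
3. the sample $Y_i^*$.

We have $h^2(\mu_1,\mu_2)\le\mathbb I(\kappa;Y_i\mid V)$. By the chain rule, these terms sum over $i$ to at most $\mathbb H(\kappa)$.

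Under $\mu_2$ and $\mu_3$, the variable $\kappa$ has the same conditional law given the other variables, so it can be dropped. By exchanging $Y_i$ and $Y_i^*$, the law of $(V,Y_i^*)$ is that of $(V,Y_i)$ with $W$ generated from $Y^{i\to Y_i^*}$. Data processing now bounds $h^2(\mu_2,\mu_3)$ by the $i$th term of (12).

Let $E$ be the event that $i\in\mathcal B$ and the appended letter differs from $Y'_i$. Then $\mu_3(E)\le\delta\Pr[i\in\mathcal B]$, and
$$
\mu_1(E)\le3\big(\mu_3(E)+h^2(\mu_1,\mu_2)+h^2(\mu_2,\mu_3)\big).
$$
With (11) and (12), this proves (13).

Write $J_i=J_i^{\alpha\beta}$ and $X=f(W^\circ)=f(W\oplus\kappa)$. We apply (13) to
$$
\mathcal B=\{i:\ X_i\ne Y_i'\ \text{ or }\ \|J_i(X)-J_i(Y')\|>1/16\}.
$$
Since $f$ is Lipschitz, $\mathbb E\,d(X,Y')\le16\Lambda^2\delta n+tn+\delta n$. By (8), $\mathbb E|\mathcal B|\le C\Lambda^3n/K$. Thus the left side of (13) is at most $C\zeta\delta n$.

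**Step 4: Counting.** Let $\bar D_i(y)$ be the indicator vector of the coordinates in which $J_i(y)$ exceeds $1/2$ in absolute value. Its weight is at most $4\Lambda$. Let $\nu_i(y)$ be the law of $N(y)$ with the $i$th summand omitted. Define
$$
\tau_i(b)=b\oplus\bar D_i(f(b)),\qquad\operatorname{read}_i(b)=\big(f(b)_i,\bar D_i(f(b))\big).
$$
Let $\mathcal G_i$ be the set of words $b$ for which
$$
\Pr_{N\sim\nu_i(f(b))}\big[\operatorname{read}_i(\tau_i(b)\oplus N)=(\beta,\ b\oplus\tau_i(b))\big]\ge3/4. \tag{14}
$$

We first show that these sets are large. Choose $i$ uniformly, and condition on the event that $Y_i=\alpha$, position $i$ is marked, and $A_i=\beta$. This event has probability $\delta P(\alpha)P(\beta)$. The conditioning multiplies probabilities of events about $(B,Y)$ by at most $1/P(\alpha)$. Each of the following statements fails with conditional probability at most $C\zeta$:

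- $f(B)_i=\alpha$ and $D_i(f(B))=D_i(Y)$, by (4), (6) and (8);
- $e(Y,Y^{i\to\beta})\le2^{-10}$, by (9);
- $\|J_i(f(B))-J_i(Y)\|\le1/16$, by (6) and (8);
- $\|J_i(Y')-J_i(Y)\|\le1/16$, by (8), since $J_i$ ignores coordinate $i$;
- $i\notin\mathcal B$, by Step 3.

Suppose all five hold. By Step 1, no entry of $\operatorname{abs}J_i(Y)$ lies in $(\frac14,\frac34)$. Hence
$$
X_i=\beta,\qquad\bar D_i(X)=\bar D_i(Y)=\bar D_i(f(B))=D_i(f(B)).
$$
This is the event inside (14), with $b=B$ and with $N$ the sum of the other marked $D_l(f(B))$. Given $(B,Y)$ and the conditioning event, that sum has law $\nu_i(f(B))$. Markov's inequality gives
$$
\frac1n\sum_i2^{-m}|\mathcal G_i|\ge P(\alpha)-C\zeta. \tag{15}
$$

Next let $b\in\mathcal G_i$ and $b'=\tau_i(b)$. Then $d(f(b),f(b'))\le4\Lambda^2$. By (3), (8), convexity and subadditivity,
$$
h^2\big(\nu_i(f(b)),\nu_i(f(b'))\big)\le\delta\,(2+C\Lambda/s)\,4\Lambda^2\le C\Lambda^3/K .
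$$
For large $C_1$, these laws are within $1/12$ in total variation. Therefore
$$
\Pr_{N\sim\nu_i(f(b'))}\big[\operatorname{read}_i(b'\oplus N)=(\beta,\ b\oplus b')\big]\ge2/3. \tag{16}
$$
The random experiment in (16) depends only on $b'$ and $i$. Thus $b'$ determines $b$, and $\tau_i$ is injective on $\mathcal G_i$.

Finally, (16) shows that either $f(b')_i=\beta$, or the noise changes $f(b')_i$ with probability at least $2/3$. For uniform $b'$ and $i$, the first event has probability at most $P(\beta)+t$. The second has probability at most $\frac32(\delta+16\Lambda^2\delta)$. Indeed, the omitted summand matters only when $i$ is marked, and the full noise changes at most $16\Lambda^2\delta n$ symbols on average.

Together with (15), this gives $P(\alpha)-C\zeta\le P(\beta)+C\zeta$. Hence $\zeta\ge c$. ∎

### C. Summing over Noise Levels

We use Marton's inequality [14]: any law $Q$ on words of length $n$ can be coupled with a product law $\Pi$ so that the expected Hamming distance is at most $\sqrt{n\,\mathbb D(Q\Vert\Pi)}$.

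*Proof of Theorem 1:* Let $\mathbb H_2$ be the binary entropy function. Fano's inequality gives
$$
\mathbb H(\tilde Y\mid\omega)\ge(1-\epsilon)m-\mathbb H_2(\epsilon)\ge n\mathbb H(P)-C\sqrt\epsilon\,n .
$$
The first inequality also implies $m\le4n\log|\mathcal A|$.

The average letter distribution of $\tilde Y$ has divergence at most $\epsilon$ from $P$. By Pinsker's inequality, $\mathbb E[-\log P^n(\tilde Y)]\le n\mathbb H(P)+C\sqrt\epsilon\,n$. Hence the divergence of $f(B,\omega)$ from $P^n$, averaged over $\omega$, is at most $C\sqrt\epsilon\,n$.

By Markov's inequality, we can fix $\omega$ so that this divergence is $O(\sqrt\epsilon\,n)$ and the probability of error is at most $3\epsilon$. Marton's inequality then gives (6) for $g=\varphi$ and all $t\ge t_0:=C\epsilon^{1/4}$.

Put $K=C_1\Lambda^3\log(1/t_0)$ and
$$
t_r=t_0K^{2r},\qquad M=\left\lfloor\frac{\log(1/(2t_0))}{2\log K}\right\rfloor .
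$$
Proposition 1 applies to $t_0,\dots,t_{M-1}$. By (2) and telescoping,
$$
\eta nM\le\sum_{r<M}\mathcal E(T_{t_r}g-T_{t_{r+1}}g)\le\sum_qq(1-t_0)^q\,\mathbb E\|g_q\|^2\le\mathcal E(g). \tag{17}
$$
Thus $\operatorname{ep}(\varphi)\ge2\eta M$, which implies (1). ∎

*Proof of Theorem 3:* Embed $\mathcal A^n$ in Euclidean space so that squared distance equals Hamming distance. The map $f(b)\mapsto b$ is then $\sqrt\Lambda$-Lipschitz. By Kirszbraun's theorem [15], a Lipschitz map from a subset of one Euclidean space into another extends to the whole space with the same constant. Clipping the extension to $[0,1]^m$ gives a function $g$ that satisfies (5) and $g(f(b))=b$.

Marton's inequality gives (6), so (17) applies. Since $\mathcal E(g)\le\Lambda n/2$, the right side of (1) is at most $\Lambda$. The claim follows. ∎

*Remark 1 (transmitted codewords):* Let $P$ be non-uniform and $\Lambda\le\epsilon^{-1/4}$. Send $\tilde Y$ through the channel that redraws each symbol from $P$ with probability $t_0$. The expected number of wrong data bits, divided by $t_0n$, lies between $2\eta M-C$ and $\operatorname{ep}(\varphi)+C$.

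To see this, first use the input $Y$. The expected number of changed bits is $2\sum_q(1-(1-t_0)^q)\,\mathbb E\|\varphi_q\|^2$, which lies between $2\eta Mt_0n$ and $\operatorname{ep}(\varphi)t_0n$ by (17). Passing to $\tilde Y$ by Marton's inequality costs at most $2\Lambda\sqrt\epsilon\,n+\epsilon m\le Ct_0n$.

## IV. $\epsilon$-Error b2b Matching: Code Construction

We describe the decoder first. It cuts its input into short blocks, whose information content fluctuates. The surplus of each block is routed to bins of fixed capacity, and the overflow of these bins is passed to further bins. Every block and every bin then yields a fixed number of bits.

The notation of Sec. III is no longer needed. Put $a=\lceil100\log(1/\epsilon)\rceil$. Choose $g=\Theta(a)$ with $(\sum_\alpha P(\alpha)^2)^g\le2^{-a}$, and set
$$
\ell=2ga^{89},\quad L=\lceil\ell^{2/3}\rceil,\quad n=\ell\lceil\epsilon^{-5}/\ell\rceil,\quad k=\lfloor\min(\Lambda^{1/8},n^{1/10})\rfloor .
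$$
We call a quantity *negligible* if it is $O(n^{-3})$. Since $2^{-a}=O(n^{-20})$, the rounding errors below remain negligible when summed over the whole construction.

### A. Free Bits and Tokens

Divide $y\in\mathcal A^n$ into blocks of length $\ell$, and each block into groups of $g$ pairs. Fix an order on $\mathcal A$. Following von Neumann [16], find the first unequal pair in each group, record its order as a *free bit*, and sort the pair. If there is no unequal pair, record zero.

Call the resulting string the *skeleton*. Given a skeleton with an unequal pair in every group, the $n/(2g)$ free bits of $Y$ are independent and uniform.

Let $n_\alpha$ be the number of occurrences of $\alpha$ in a block. The block is *typical* if each of its groups has an unequal pair and $|n_\alpha-\lfloor\ell P(\alpha)\rfloor|\le L$ for all $\alpha$. By Hoeffding's inequality, this fails with probability $O(\ell2^{-a})$. A typical block skeleton has probability
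$$
2^{\ell/(2g)}\prod_\alpha P(\alpha)^{n_\alpha}. \tag{18}
$$

Each block has *tokens* $(\alpha,j)$ for $\alpha\in\mathcal A$ and $1\le j\le2L$. A token is *active* if
$$
j\le n_\alpha-\lfloor\ell P(\alpha)\rfloor+L. \tag{19}
$$
In a typical block, the right side of (19) is the number of active $\alpha$-tokens. Changing one symbol of $y$ changes $O(1)$ skeleton symbols, at most one free bit, and the activity of at most two tokens.

### B. Routing

Tokens are routed separately for each letter, by a variant of the multi-round hashing of [17]. Except with negligible probability, the total number of active $\alpha$-tokens lies in $[N_0,N_0+n^{2/3}]$, for a fixed integer $N_0=\Theta(na^{-30})$. As long as $N_r\ge n^{2/3}$, define
$$
k_r=\lfloor\min(k,(n/N_r)^{1/6})\rfloor,\quad Q_r=\lfloor N_r/k_r\rfloor,\quad q_r=k_r-\lceil k_r^{2/3}\rceil,\quad N_{r+1}=N_r-Q_rq_r .
$$

Level $r$ has $Q_r$ *bins* with $k_r^2$ *cells* each. A hash function sends every active token that is still unassigned to a cell. Each bin accepts its first $q_r$ occupied cells, or all of them if there are fewer. In each accepted cell, the first token in a fixed order is assigned to that cell. All other tokens go to the next level.

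At the end come 100 *waste levels*. Each has $\lceil n^{3/4}\rceil$ cells and accepts every occupied cell.

A skeleton is *good* if all blocks are typical, every bin on level $r$ accepts exactly $q_r$ cells, and every active token is assigned.

**Proposition 2.** *There are $R=O(\log n/\log k+\log\log n)$ levels. Changing the activity of one token changes $O(1)$ assignments per level. The hash functions can be fixed so that the skeleton of $Y$ is good except with negligible probability.*

*Proof:* We have $k_r\ge a^4$ and
$$
N_{r+1}\le k_r+2N_rk_r^{-1/3}\le N_rk_r^{-1/4}.
$$
Thus $n/N_r$ grows doubly exponentially until $k_r=k$, and afterwards by a factor of at least $k^{1/4}$ per level. This bounds $R$.

Add one token to the input of a level. It is rejected, or displaces the token assigned to its cell, or displaces the last accepted token of its bin, or is accepted with no displacement. In each case $O(1)$ assignments change, and the next level receives the same tokens as before plus at most one more.

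Choose all hash values independently and uniformly. If the earlier bins are full, at least $Q_rk_r$ tokens reach level $r$. The expected number of occupied cells in a bin is then at least $k_r^2(1-e^{-1/k_r})\ge k_r-1/2$. Occupancy indicators are negatively associated and obey the Chernoff bound [18]. So the bin fails to fill with probability at most $\exp(-ck_r^{1/3})\le\exp(-ca^{4/3})$.

If all bins fill, at most $2n^{2/3}$ tokens reach the waste levels. Each survives a waste level with probability $O(n^{-1/12})$. A union bound and averaging over the hash functions finish the proof. ∎

### C. Exchanges

Call a map between finite sets a *$\nu$-bijection* if it restricts to a bijection after an $O(\nu)$ fraction of each set is removed. Its inverse is extended to the removed elements by a fixed default value.

**Lemma 2.** *Let $|\mathcal X|/|\mathcal X'|=1+O(\nu)$, and let the elements of both sets carry labels in $\{0,1\}^\mu$. Let $\tau_j$ be the total variation distance between the first $j$ label bits of uniform elements of $\mathcal X$ and $\mathcal X'$. Then some $\nu$-bijection $\mathcal X\to\mathcal X'$ changes at most $\sum_{j=1}^\mu\tau_j+O(\mu\nu)$ label bits on average.*

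*Proof:* Trim the larger set to the size of the smaller. For $j=\mu,\mu-1,\dots,0$, pair as many remaining elements as possible whose first $j$ label bits agree. After stage $j$, the number of pairs with a given prefix of length $j$ is the smaller of the two class sizes. The unpaired fraction is therefore $\tau_j+O(\nu)$. A pair formed at stage $j$ differs in at most $\mu-j$ bits, which is the number of stages it waited. ∎

A *register of size $\lambda$* holds an integer in $\{0,\dots,\lfloor\lambda2^a\rfloor-1\}$. All sizes will lie between two constants, so we write all registers with the same number $a+O(1)$ of bits.

If $\lambda_1\lambda_2=\lambda_1'\lambda_2'$, there is an *exchange* $(\lambda_1,\lambda_2)\to(\lambda_1',\lambda_2')$. This is a $2^{-a}$-bijection between pairs of registers that changes $O(1)$ bits on average. To obtain it, apply Lemma 2 with the bits of the two registers interleaved, least significant first. The lowest $a-j$ bits of a uniform register are within $O(2^{-j})$ of uniform, so the sum in the lemma is bounded.

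Call the blocks and the bins *units*, and list them in a fixed order. Give each token a *home* register and a *relay* register, each cell one register, and each unit two *link* registers. Every register starts with size one and is filled with its own $a$ free bits. Perform the following exchanges.

1. For each active $\alpha$-token, apply $(1,1)\to(P(\alpha),1/P(\alpha))$ to its home and relay registers.
2. For each assigned $\alpha$-token, apply $(1/P(\alpha),1)\to(1,1/P(\alpha))$ to its relay register and the register of its cell.
3. For each unit $u$, apply $(1,1)\to(\lambda_u,1/\lambda_u)$ to its second link and the first link of the next unit. The last unit uses one extra register as its partner.

This extra register and the registers of the waste levels are the *waste registers*. The links pass fractional bits between neighbors, as in the base conversion of [19].

The *content* of a block consists of its skeleton, its home registers and its links. The content of a bin consists of its cell registers and its links.

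In the *ideal experiment*, the skeleton is that of $Y$. Given the skeleton, the registers after the exchanges and the remaining free bits are independent and uniform on their ranges. Its total variation distance from the actual experiment is negligible.

In the ideal experiment, each active $\alpha$-token contributes a factor $1/P(\alpha)$ to the probability of the block content. By (18) and (19), this cancels the dependence on $n_\alpha$. All contents with a typical skeleton thus have probability $(1+O(n2^{-a}))/M_u$, for a single number $M_u$. The set $\mathcal X$ of these contents has size $(1+O(n2^{-a}))M_u$.

For a full bin with set $\sigma$ of accepted cells, let $\mathcal X_\sigma$ be the set of contents. Its size is again $(1+O(n2^{-a}))M_u$, with $M_u$ independent of $\sigma$.

We choose the constants $\lambda_u\in[1,2)$ successively so that every $M_u$ is a power of two, say $2^{m_u}$.

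### D. Hashing

Write the content of unit $u$ as a binary word $w$ of length $n_u$, using indicator vectors for letters. For a block, both $n_u$ and $m_u$ are $\Theta(\ell)$: the registers occupy $o(\ell)$ bits, and (18) is at most $2^{-c\ell}$. For a bin on level $r$, both are $O(k_r^2a)$.

Let $G$ be a random binary $m_u\times n_u$ matrix with independent entries. Their mean is $\vartheta=C_2(\ln\ell)/\ell$ for a block, where $C_2$ is a large constant, and $1/2$ for a bin.

**Proposition 3.** *There is an $n2^{-a}$-bijection $w\mapsto Gw\oplus e(w)$ from $\mathcal X$ to $\{0,1\}^{m_u}$ with $\mathbb E|e(w)|=O(1)$, where the mean is over $G$ and uniform $w$. The same holds for each $\mathcal X_\sigma$, with $e$ depending on $\sigma$.*

*Proof:* Apply Lemma 2, labeling $w$ by $Gw$ and each word of $\{0,1\}^{m_u}$ by itself. Let $m'=m_u-j$. A law on $m'$ bits with collision probability $2^{-m'}(1+x)$ is within $\sqrt x$ of uniform.

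For a bin, the first $m'$ label bits of two distinct words collide with probability $2^{-m'}$. Hence $\mathbb E\tau_{m'}=O(2^{-j/2})$.

For a block, let $j\le m_u/2$. Words at distance $D$ collide with probability
$$
\left(\frac{1+(1-2\vartheta)^D}2\right)^{m'} .
$$
For $D\ge2\ell/C_2$, this is at most $2^{-m'}(1+O(\ell^{-3}))$. For every $D$, it is at most $\exp(-m'\min(\vartheta D,1)/2)$. When $C_2$ is large, the words closer to a given word than $2\ell/C_2$ therefore contribute in total at most
$$
\sum_{D\ge0}\big(n_u\exp(-m'\vartheta/2)\big)^D+\exp(-m'/2)\sum_{D<2\ell/C_2}\binom{n_u}D=O(1).
$$
Thus $\mathbb E\tau_{m'}=O(2^{-j/2}+\ell^{-3/2})$. For $j>m_u/2$, data processing gives the bound $O(\ell^{-3/2})$.

In both cases the sum over $j$ is bounded. ∎

A block outputs $Gw\oplus e(w)$.

For a bin, the matrix $G$ is too dense to be applied directly. We mask the computation, in the manner of randomized encodings [20]. Take $m_un_u$ further free bits $z_{jc}$, and output
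$$
z_{1c}\oplus w_c,\qquad z_{jc}\oplus z_{j-1,c}\ \ (j\ge2),\qquad e(w)_j\oplus\bigoplus_cG_{jc}z_{jc}. \tag{20}
$$
The first two families determine all the bits $z_{jc}\oplus w_c$. With these, the third family determines $Gw\oplus e(w)$. So (20) is an invertible function of $Gw\oplus e(w)$ and the bits $z_{jc}\oplus w_c$. For uniform masks, the latter are uniform and independent of $w$.

Changing one bit of $w$, with $e(w)$ held fixed, changes one output. So does changing one bit of $e(w)$. Changing one mask bit changes at most three outputs.

There are enough free bits for all of this. The blocks use $O(na^{-29})$ and the waste registers use $O(an^{3/4})$. Level $r$ uses
$$
O(Q_rk_r^4a^2)=O\big(na^2\sqrt{N_r/n}\big),
$$
which sums to $O(na^{-13})$. The supply is $\Theta(n/a)$.

### E. Encoder and Decoder

The decoder $\varphi$ concatenates the outputs of all units, the lowest $a$ bits of each relay register, and the unused free bits. It discards the waste registers. It uses $e=0$ for atypical blocks and for bins that are not full. This defines $m$.

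The encoder reverses these steps.

1. It recovers the block contents from the block outputs, and hence the skeleton.
2. It computes the routing, and hence each set $\sigma$.
3. It recovers the contents and masks of the bins, using default contents for bins that are not full.
4. It fills each waste register uniformly from its range, by scaling and rounding a separate uniform real number in $\omega$.
5. It undoes the exchanges and reinserts the free bits into the skeleton.

The parameter $k$ sets the trade-off. Larger bins leave a smaller fraction of overflow, so fewer levels are needed. On the other hand, a single change can disturb a whole bin.

## V. $\epsilon$-Error Matching: Analysis

This section proves Theorem 2.

### A. Informational Divergence and Probability of Error

In the ideal experiment, the block contents are independent and, up to negligible total error, uniform on their sets. Condition on block contents with a good skeleton. The bin contents, masks, relay registers, unused bits and waste registers are then independent and uniform.

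By Proposition 3 and (20), the pair consisting of $\varphi(Y)$ and the waste registers is negligibly close to the pair consisting of $B$ and the waste registers drawn by the encoder. From the first pair, the encoder's inverse steps recover $Y$ except with negligible probability. Therefore the laws of $(\varphi(Y),Y)$ and $(B,\tilde Y)$ are at a negligible total variation distance $\tau$.

The probability of error is at most $\tau\le\epsilon$. Keeping only the terms with $P_{\tilde Y}(y)>P^n(y)$ gives
$$
\mathbb D(P_{\tilde Y}\Vert P^n)\le\tau\left(n\log\frac1{\min_\alpha P(\alpha)}+\frac1{\ln2}\right)\le\epsilon n .
$$
These bounds hold for every choice of the matrices $G$.

### B. Rate

Except with negligible probability, $Y$ is determined by $m$ data bits and $O(an^{3/4})$ waste bits. By Fano's inequality,
$$
\frac mn\ge\mathbb H(P)-O(an^{-1/4})\ge\mathbb H(P)-\epsilon .
$$

### C. Sensitivity

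Every register takes part in at most two exchanges. By Proposition 2, changing one symbol of $y$ affects $O(R)$ registers and $O(R)$ units. Each unit has $O(\ell+k^4a^2)$ outputs.

Now fix $\omega$ and change one data bit. It belongs to one block, one bin, one relay register, or the unused bits. The worst case is a block, where $O(L)$ tokens may change. This affects $O(LR)$ assignments and bins, each of which involves $O(k^4a^2)$ free bits. Each free bit controls two symbols.

Both maps thus have Lipschitz constant $O(\ell Rk^4a^2)$. Since $R=O(a)$, this is at most $a^{94}k^4\le\Lambda$ for small $\epsilon$.

### D. Error Propagation

Compare the decoder on $Y$ and on $Y^{(i)}$, averaging also over the matrices. Since $m=O(n)$, the event that one of the two skeletons is not good contributes $O(1)$.

Condition on two good skeletons. All free bits outside the group containing position $i$ are uniform and common to the two runs. Hence the free bits of either run have density at most two with respect to the uniform law. In particular, every exchange changes $O(1)$ bits in expectation.

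The two skeletons determine a set of $O(R)$ registers outside which the runs agree. For a register in this set, the two final values differ by at most the initial difference plus the number of bits changed by its exchanges in the two runs. This is $O(1)$ in expectation.

By (20), the outputs of a bin differ in at most
$$
d(w,w')+|e(w)|+|e'(w')|+3
$$
positions, where primes refer to the second run. Only $O(R)$ bins can be affected, and they are determined by $i$ and the skeletons. By Proposition 3, the bins and relay registers together contribute $O(R)$. The unused bits contribute at most one.

It remains to treat the blocks, for which we drop the conditioning. Their contents do not depend on the routing; this is the purpose of the relay registers. At most three blocks can be affected, and they are determined by $i$ alone: the block containing position $i$, and at most two that depend on its group's free bit. Their contents differ in $O(1)$ bits in expectation. A column of $G$ has mean weight $O(\log\ell)$, and Proposition 3 bounds the corrections $e$. So the blocks contribute $O(\log\ell)$.

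Averaging over $i$, we find matrices for which
$$
\operatorname{ep}(\varphi)=O(R+\log\ell)=O\left(\frac{\log(1/\epsilon)}{\log\Lambda}+\log\log\frac1\epsilon\right).
$$
This proves Theorem 2. ∎

*Remark 2:* If $P$ is uniform, then (18) is constant and the tokens can be omitted. The construction then has error propagation $O(\log\log(1/\epsilon))$ at polylogarithmic sensitivity, for every alphabet size. So the bound (1) holds exactly for the non-uniform targets.

*Remark 3:* The construction establishes the order of the optimum, and no claim of practical complexity is made. The exact order remains open for $\Lambda>\epsilon^{-1/\log\log(1/\epsilon)}$, and for $\Lambda$ between $c\log(1/\epsilon)/\log\log(1/\epsilon)$ and $(\log1/\epsilon)^{200}$.
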